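\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{q}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\Re}{\operatorname{Re}}

\title[Exact Semidefinite Bounds for Bicliques]{Exact Semidefinite Bounds for Bicliques and a Blaschke--Santal\'o Inequality on Grassmannians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The maximum-edge biclique problem has a semidefinite relaxation modeled on the theta number, which can be inexact on graphs with six vertices.
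The Blaschke--Santal\'o inequality for symmetric convex bodies solves an infinite instance of the problem, in which two vectors are compatible when their scalar product is at most one in absolute value.
We prove that the relaxation is exact on this instance and on its analogues for two families of spaces: all Grassmannians over all local fields, and the full flag manifolds of all noncompact connected semisimple Lie groups with finite center.
It stays exact under every bounded nonnegative weight that depends only on the pairing.
Over the reals we obtain a Blaschke--Santal\'o inequality for functions on any Grassmannian, with equality only for ellipsoids.
Over a field of Laurent series the same theorem gives a sharp intersection inequality for subspaces of $\F_q^n$ of dimensions $k$ and $n-k$, which contains the Erd\H{o}s--Ko--Rado bound for vector spaces with $n=2k$.
Symmetry alone does not force the inequality: on the real quadric of signature $(d_1,d_2)$ with $d_1,d_2\ge2$, it holds if and only if $|d_1-d_2|\le2$.
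\end{abstract}

\maketitle

\section{Introduction}\label{sec-intro}

Let $G=(V_1\cup V_2,E)$ be a bipartite graph.
Sets $A_1\subseteq V_1$ and $A_2\subseteq V_2$ form a \emph{biindependent pair} when there is no edge between them, and $g(G)$ denotes the largest value of $|A_1||A_2|$ over such pairs.
Finding $g(G)$ is the maximum-edge biclique problem in the bipartite complement of $G$, which is NP-hard \cite{Peeters}.
Laurent, Polak and Vargas \cite{LPV} bound $\frac12\sqrt{g(G)}$ from above by the value $h_1(G)$ of a semidefinite program.
Emine and Ghaddar \cite{EG} show that this program becomes exact over the completely positive cone, and that even its doubly nonnegative version has a gap on a perfect matching with six vertices.
This raises the question of what structure in a graph closes the gap between the semidefinite and the completely positive program.

The question makes sense when the two sides are measure spaces, and one such instance is classical.
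Take $V_1=V_2=\R^n$, and join $\xi$ to $\eta$ when $|\langle\xi,\eta\rangle|>1$.
The maximal biindependent pairs of positive volume consist of a symmetric convex body and its polar, and the Blaschke--Santal\'o inequality \cite{Santalo,MP} says that two unit balls are optimal.
This graph has an analogue for every $1\le k\le n-1$.
For subspaces $x$ and $y$ of $\R^n$ of dimensions $k$ and $n-k$, let $[x,y]$ be the volume of the parallelepiped spanned by an orthonormal basis of $x$ and one of $y$.
The vertices are now the pairs $(x,r_1)$ and $(y,r_2)$ with $r_1,r_2>0$, and they are joined when $r_1r_2[x,y]>1$.
The same construction works over other fields and on other flag manifolds, and we call the resulting graphs \emph{polarity graphs}.

Our main result is that the semidefinite bound is exact on the polarity graph of every Grassmannian over every local field, and on that of the full flag manifold of every noncompact connected semisimple Lie group with finite center.
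This determines $g$ for all of these graphs.
For real Grassmannians with their invariant probability measures, it shows that nonnegative functions $r_1,r_2\in L^n$ satisfy
\begin{equation}\label{eq-real}
r_1(x)\,r_2(y)\,[x,y]\le1\ \text{ for all }x,y
\quad\Longrightarrow\quad
\int r_1^{\,n}\int r_2^{\,n}\le1 .
\end{equation}
Equality holds only when $r_1$ and $r_2$ are proportional to the volumes of the central sections of one ellipsoid.
The case $k=1$ is the symmetric Blaschke--Santal\'o inequality.
Over a field of Laurent series, reduction to the residue field shows that real functions $\alpha$ and $\beta$ on the subspaces of $\F_q^n$ of dimensions $k$ and $n-k$ satisfy
\begin{equation}\label{eq-finite}
\alpha(x)+\beta(y)\le\dim(x\cap y)\ \text{ for all }x,y
\quad\Longrightarrow\quad
\sum_xq^{n\alpha(x)}\sum_yq^{n\beta(y)}\le\qbin{n}{k}^{2}.
\end{equation}
Every subspace of $\F_q^n$ gives a case of equality, and for $n=2k$ functions with two values give the Erd\H{o}s--Ko--Rado bound for vector spaces.
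That bound and the Blaschke--Santal\'o inequality are thus cases of one theorem, taken over different fields.

The bound is exact because of a unitary operator that is not visible in the graph.
The operator with kernel $[x,y]^z$, normalized to preserve constants, continues analytically in $z$ and is unitary on the line $\Re z=-n/2$.
For a feasible solution of the semidefinite program, consider the moments of the pairing $r_1r_2[x,y]$, normalized in the same way, as a function of $z$.
The trace constraint controls this function on the line, and the edge constraints control it as $z\to+\infty$, so that it lies in the Hardy space $H^1$.
Writing it as a product of two functions in $H^2$ produces a solution of rank one, supported on the two unit balls, with the same moments.
The argument needs the continuation to have no pole to the right of the line, a property that we call \emph{regularity} and that can fail on other flag manifolds.

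The paper proves the following.

\begin{enumerate}
\item On the graph of a regular polarity the semidefinite bound is exact, also with any bounded nonnegative weight that depends only on the pairing (Theorem~\ref{thm-exact}).
This gives sharp inequalities for volumes, moments and operator norms (Corollary~\ref{cor-functional}).
\item Grassmannians over local fields are regular (Theorem~\ref{thm-grass}).
This yields \eqref{eq-real} with its equality cases (Theorem~\ref{thm-real}), the inequality \eqref{eq-finite} (Theorem~\ref{thm-finite}) and a family of finite graphs on which the bound is exact (Corollary~\ref{cor-finite}).
\item Full flag manifolds of noncompact connected semisimple Lie groups with finite center are regular (Theorem~\ref{thm-flag}).
\item The real quadric of signature $(d_1,d_2)$ with $d_1,d_2\ge2$ is regular if $|d_1-d_2|\le2$, and otherwise the analogue of \eqref{eq-real} is false (Proposition~\ref{prp-quadric}).
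\end{enumerate}

\textbf{Relation to earlier work.}
To our knowledge, \eqref{eq-real} is new for $2\le k\le n-2$, and the exactness of the semidefinite bound is new already for $k=1$.
The closest earlier argument is the proof of the symmetric Blaschke--Santal\'o inequality by Bianchi and Kelly \cite{BK}, which also works in a Hilbert space, through an extremal problem for functions of exponential type.
The affine inequalities on Grassmannians of Grinberg \cite{Grinberg} and of Milman and Yehudayoff \cite{MY} concern the sections and projections of a body, whereas the functions in \eqref{eq-real} are arbitrary.
Santal\'o-type inequalities for other costs are studied in \cite{KLR,LMR}.
On the finite side, Suda and Tanaka \cite{ST} used the doubly nonnegative bound to prove a cross-intersection theorem for vector spaces.

The analytic tools are classical.
The unitarity goes back to Knapp and Stein \cite{KS}, and the cosine transform on Grassmannians is treated as an intertwining operator in \cite{AB,OP}.
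The factorization of $H^1$ is the usual route to Nehari's theorem on Hankel forms \cite{Nehari}, and Coulhon and Sikora \cite{CS} use the Phragm\'en--Lindel\"of principle in a related way for heat kernels.
What we add is that these tools together round the semidefinite program without loss.

\textbf{Paper outline.}
Section~\ref{sec-prelim} defines the bounds and the graphs.
Section~\ref{sec-exact} derives exactness from regularity, and Section~\ref{sec-regular} decides regularity for the three families above.
Section~\ref{sec-conclusion} lists open questions, and Appendix~\ref{sec-equality} settles the equality cases of \eqref{eq-real}.

\section{Preliminaries}\label{sec-prelim}

\textbf{Graphs and bounds.}
The sides $V_1$ and $V_2$ of a graph $G$ are $\sigma$-finite measure spaces, $E\subseteq V_1\times V_2$ is measurable, and $|A|$ is the measure of $A$.
Finite graphs carry the counting measure.
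A pair $(A_1,A_2)$ of sets of finite measure is biindependent if $(A_1\times A_2)\cap E$ is null, and $g(G)$ is the supremum of $|A_1||A_2|$.

Let $u=(u_1,u_2)$, where $u_i\in L^2(V_i;\ell^2)$ is real and vanishes outside a set of finite measure.
The function $X_u(\omega_1,\omega_2)=\langle u_1(\omega_1),u_2(\omega_2)\rangle$ is integrable on $V_1\times V_2$, and we call $u$ \emph{admissible} if $X_u=0$ almost everywhere on $E$.
For a bounded measurable weight $w$ on the complement of $E$, put
\begin{equation}\label{eq-h1}
h_1(G,w):=\sup\Bigl\{\iint w\,X_u:\ u\text{ admissible},\ \|u_1\|^2+\|u_2\|^2=1\Bigr\}.
\end{equation}
Let $h_1^{\mathcal C}(G,w)$ be the same supremum over nonnegative scalar functions $u_i$.
We omit $w$ when $w=1$.
On a finite graph, $h_1(G)$ is the semidefinite program of \cite{LPV} written with Gram vectors, and $h_1^{\mathcal C}(G)$ is the completely positive program of \cite[Section 4]{EG} restricted to its extreme rays.
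Taking $u_i=\mathbf 1_{A_i}/\sqrt{2|A_i|}$ shows that
\begin{equation}\label{eq-chain}
\tfrac12\sqrt{g(G)}\le h_1^{\mathcal C}(G)\le h_1(G).
\end{equation}

\textbf{Polarities.}
Let a topological group $\GG$ act continuously on compact metric spaces $\Omega_1$ and $\Omega_2$, and let a compact subgroup $\KK$ be transitive on each.
We write $\mu_i$ for the $\KK$-invariant probability measure on $\Omega_i$.
A \emph{polarity} is a continuous function $\Delta:\Omega_1\times\Omega_2\to[0,1]$, positive almost everywhere and with maximum $1$, such that the following hold.
\begin{enumerate}
\item[(P1)] Every $\gamma\in\GG$ has a continuous positive Jacobian $J_i(\gamma)=J_i(\gamma,\cdot)$ on $\Omega_i$, that is, $\int\psi(\gamma x)J_i(\gamma,x)\,d\mu_i(x)=\int\psi\,d\mu_i$ for continuous $\psi$.
\item[(P2)] $\Delta(\gamma x,\gamma y)=\Delta(x,y)\,J_1(\gamma,x)\,J_2(\gamma,y)$.
\item[(P3)] Some sequence of measures $J_2(\gamma_j)\mu_2$ converges weakly to a point mass.
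\end{enumerate}
The Jacobians satisfy $J_i(\gamma\gamma',x)=J_i(\gamma,\gamma'x)J_i(\gamma',x)$ and equal $1$ on $\KK$.
Condition (P3) holds whenever $\gamma_j^{-1}y$ converges to one fixed point for almost every $y$.

The \emph{graph of the polarity} has the sides $V_i=\Omega_i\times(0,\infty)$, with the product of $\mu_i$ and Lebesgue measure.
The \emph{pairing} of $(x,a)\in V_1$ and $(y,b)\in V_2$ is
\[
t:=ab\,\Delta(x,y),
\]
and $E=\{t>1\}$.
In the introduction, $a=r_1^n$, $b=r_2^n$ and $\Delta=[x,y]^n$.
The \emph{unit balls} $B_i=\Omega_i\times(0,1)$ are biindependent, so that $g\ge1$.

For $s\ge0$ let
\[
(T_s\psi)(x):=\int\Delta(x,y)^s\psi(y)\,d\mu_2(y),\qquad \lambda(s):=\iint\Delta^s\,d\mu_1\,d\mu_2 .
\]
Since $\Delta$ is $\KK$-invariant, the integral of $\Delta^s$ in either variable alone also equals $\lambda(s)$.
Schur's test therefore shows that $T_s/\lambda(s)$ is a contraction from $L^2(\Omega_2)$ to $L^2(\Omega_1)$.
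Since $\Delta$ is continuous with maximum $1$, we have $\lambda(s)^{1/s}\to1$ as $s\to\infty$.

By the Peter--Weyl theorem, $L^2(\Omega_i)$ is the orthogonal sum of its isotypic components $\cH_i^\delta$, where $\delta$ runs over the irreducible representations of $\KK$.
These are finite-dimensional spaces of continuous functions, and $T_s$ maps $\cH_2^\delta$ to $\cH_1^\delta$.
A function is \emph{$\KK$-finite} if it lies in a finite sum of them.
The polarity is \emph{regular} if, for all $\KK$-finite $\psi_1$ and $\psi_2$, the function
\[
s\mapsto\frac1{\lambda(s)}\iint\psi_1(x)\psi_2(y)\Delta(x,y)^s\,d\mu_1(x)\,d\mu_2(y),\qquad s>0,
\]
extends holomorphically to $\Re s>-\frac12$.

\textbf{Complex analysis.}
For $p=1,2$, the Hardy space $H^p$ consists of the holomorphic functions $M$ on $\Re s>-\frac12$ for which $\|M\|_{H^p}^p:=\sup_{\sigma>-1/2}\int|M(\sigma+i\tau)|^p\,d\tau$ is finite.
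We use two facts from \cite[Chapter 11]{Duren}.
By the Riesz factorization, every $M\in H^1$ is a product $M_1M_2$ with $\|M_1\|_{H^2}^2=\|M_2\|_{H^2}^2=\|M\|_{H^1}$.
By the Paley--Wiener theorem, every $M\in H^2$ has the form $\int_0^1v(a)a^s\,da$ with $v\in L^2(0,1)$ and $2\pi\|v\|^2=\|M\|_{H^2}^2$.
We also need the following form of the Phragm\'en--Lindel\"of principle.

\begin{lemma}\label{lem-pl}
Let $F$ be holomorphic for $\Re s>\sigma_0$ and continuous for $\Re s\ge\sigma_0$, with $|F|\le C$ on the line $\Re s=\sigma_0$.
Suppose that $\limsup s^{-1}\log|F(s)|\le0$ as $s\to+\infty$ along the real axis, and that $|F|\le\exp(r_j^{3/2})$ on the half-circles $|s-\sigma_0|=r_j$ for some sequence $r_j\to\infty$.
Then $|F|\le C$ in the half-plane.
\end{lemma}

\begin{proof}
For $\varepsilon>0$, the function $e^{-\varepsilon(s-\sigma_0)}F(s)$ is bounded on the boundary of the two quadrants into which the real axis cuts the half-plane.
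As $\frac32<2$, it is bounded in both quadrants by the Phragm\'en--Lindel\"of theorem for an angle \cite[Section 1.4]{Boas}.
A bounded holomorphic function in a half-plane is bounded by its supremum on the boundary, which here is at most $C$.
Now let $\varepsilon\to0$.
\end{proof}

\section{The Semidefinite Bound on Polarity Graphs}\label{sec-exact}

\subsection{A Family of Contractions}\label{sec-contractions}

The operators $T_s/\lambda(s)$ are contractions for real $s\ge0$, and we first extend this to the half-plane $\Re s\ge-\frac12$.
They send powers of Jacobians to powers of Jacobians, and on the boundary line the two families of powers have the same Gram matrix.
This proves the Knapp--Stein unitarity in the form that we need, and regularity allows us to carry the bound from the line to the interior.

\begin{lemma}\label{lem-contraction}
For a regular polarity there are contractions $R_s:L^2(\Omega_2)\to L^2(\Omega_1)$, strongly continuous for $\Re s\ge-\frac12$ and holomorphic for $\Re s>-\frac12$, such that $R_s=T_s/\lambda(s)$ for $s\ge0$.
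\end{lemma}

\begin{proof}
For $s>0$ and $\gamma\in\GG$, conditions (P2) and (P1) give
\begin{equation}\label{eq-intertwine}
\begin{aligned}
T_s\bigl(J_2(\gamma)^{1+s}\bigr)(x)&=J_1(\gamma,x)^{-s}\int\Delta(\gamma x,\gamma y)^sJ_2(\gamma,y)\,d\mu_2(y)\\
&=\lambda(s)\,J_1(\gamma,x)^{-s}.
\end{aligned}
\end{equation}
Integrating in $x$ and dividing by $\lambda(s)$, we get $\int J_2(\gamma)^{1+s}d\mu_2=\int J_1(\gamma)^{-s}d\mu_1$.
Both sides are entire, and hence this holds for all $s\in\C$.
By the chain rule and (P1),
\[
\int J_i(\gamma)^{w}J_i(\gamma')^{1-w}\,d\mu_i=\int J_i(\gamma\gamma'^{-1})^{w}\,d\mu_i\qquad(w\in\C).
\]
If $\Re s=-\frac12$, then both $w=1+s$ and $w=-s$ satisfy $1-w=\bar w$.
It follows that
\begin{equation}\label{eq-gram}
\bigl\langle J_2(\gamma)^{1+s},J_2(\gamma')^{1+s}\bigr\rangle=\bigl\langle J_1(\gamma)^{-s},J_1(\gamma')^{-s}\bigr\rangle\qquad(\Re s=-\tfrac12).
\end{equation}

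Fix $\delta$ with $d=\dim\cH_2^\delta>0$.
On either space, the orthogonal projection onto $\cH_i^\delta$ is $\Pi=(\dim\delta)\int_\KK\overline{\chi_\delta(\kappa)}\,\kappa\,d\kappa$, where $\chi_\delta$ is the character.
The functions $\Pi J_2(\gamma)$ span $\cH_2^\delta$.
Indeed, the functions in $\cH_2^\delta$ orthogonal to all $J_2(\gamma)$ form a $\KK$-invariant space, because $J_2(\gamma,\kappa y)=J_2(\gamma\kappa,y)$.
They vanish at the point given by (P3), and therefore everywhere.
Choose $\gamma_1,\dots,\gamma_d$ that give a basis, and define linear maps $P_i(s):\C^d\to\cH_i^\delta$ by
\[
P_2(s)c=\Pi\sum_jc_jJ_2(\gamma_j)^{1+s},\qquad P_1(s)c=\Pi\sum_jc_jJ_1(\gamma_j)^{-s}.
\]
Their matrix entries are entire functions of exponential type, and $\det P_2(0)\ne0$.
Thus $R^\delta_s=P_1(s)P_2(s)^{-1}$ is meromorphic on $\C$.
By \eqref{eq-intertwine} it continues the restriction of $T_s/\lambda(s)$ to $\cH_2^\delta$, and by regularity it has no pole with $\Re s>-\frac12$.

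For any $\psi$, the number $\|\Pi\psi\|^2=\langle\Pi\psi,\psi\rangle$ is determined by the inner products $\langle\kappa\psi,\psi\rangle$, $\kappa\in\KK$.
Hence \eqref{eq-gram} gives $\|P_1(s)c\|=\|P_2(s)c\|$ for $\Re s=-\frac12$.
So $R_s^\delta$ is an isometry on this line away from the zeros of $\det P_2$, and consequently it has no pole on the line.

A nonzero entire function of exponential type has modulus at least $\exp(-r^{5/4})$ on circles $|s+\frac12|=r$ of arbitrarily large radius \cite[Section 8.711]{Titchmarsh}.
Applying this to $\det P_2$ and using Cramer's rule, we get $\|R_s^\delta\|\le\exp(r^{3/2})$ on all large such circles.
Moreover $\|R_s^\delta\|\le1$ for real $s\ge0$.
Lemma~\ref{lem-pl}, applied to $\langle R_s^\delta\psi,\psi'\rangle$ for unit vectors $\psi$ and $\psi'$, now gives $\|R_s^\delta\|\le1$ for $\Re s\ge-\frac12$.
The orthogonal sum $R_s=\bigoplus_\delta R_s^\delta$ has the stated properties, since this bound is uniform in $\delta$.
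\end{proof}

\subsection{Exactness}\label{sec-rounding}

The next lemma is the rounding step.
It replaces an admissible pair of any rank by two scalar functions on the unit balls, without changing the distribution of the pairing and without increasing the product of the norms.

\begin{lemma}\label{lem-round}
Let $u$ be admissible for the graph of a regular polarity, and suppose that $u_i$ vanishes outside $\Omega_i\times(0,L]$ for some $L$.
Then there are complex functions $v_1,v_2\in L^2(0,1)$ with $\|v_1\|\|v_2\|\le\|u_1\|\|u_2\|$ such that
\begin{equation}\label{eq-round}
\iint\varphi(t)\,X_u=\iint_{B_1\times B_2}\varphi(t)\,v_1(a)\,v_2(b)
\end{equation}
for every bounded Borel function $\varphi$ on $[0,1]$.
\end{lemma}

\begin{proof}
For $s=\sigma+i\tau$ with $\sigma>-\frac12$, let $\hat u_i(s)=\int_0^Lu_i(\cdot,a)a^s\,da$.
This is a holomorphic function with values in the complexification of $L^2(\Omega_i;\ell^2)$.
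The Cauchy--Schwarz inequality and Plancherel's theorem in the variable $\log a$ give
\begin{equation}\label{eq-mellin}
\|\hat u_i(s)\|^2\le\frac{L^{2\sigma+1}}{2\sigma+1}\|u_i\|^2,\qquad
\int_\R\|\hat u_i(\sigma+i\tau)\|^2\,d\tau\le2\pi L^{2\sigma+1}\|u_i\|^2 .
\end{equation}
Let $R_s$ act on each coordinate of $\ell^2$, and put
\[
M(s):=\int_{\Omega_1}\hat u_1(s)\cdot R_s\hat u_2(s)\,d\mu_1 ,
\]
where the dot is the bilinear extension of the inner product of $\ell^2$.
By Lemma~\ref{lem-contraction}, $M$ is holomorphic and $|M(s)|\le\|\hat u_1(s)\|\|\hat u_2(s)\|$.
For real $s\ge0$, Fubini's theorem gives
\begin{equation}\label{eq-moments}
\lambda(s)M(s)=\iint t^s\,X_u .
\end{equation}
Because $u$ is admissible, only values $t\le1$ contribute to this integral.
Thus $|M(s)|\le\|X_u\|_{L^1}/\lambda(s)$, and $\limsup s^{-1}\log|M(s)|\le0$ as $s\to+\infty$.

Fix $\sigma_0>-\frac12$.
By the first bound in \eqref{eq-mellin}, $M$ is bounded on the line $\Re s=\sigma_0$ and grows at most exponentially to its right.
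Lemma~\ref{lem-pl} shows that $M$ is bounded for $\Re s\ge\sigma_0$, and so it is the Poisson integral of its values on that line.
With the second bound in \eqref{eq-mellin}, we get for every $\sigma\ge\sigma_0$
\[
\int_\R|M(\sigma+i\tau)|\,d\tau\le\int_\R|M(\sigma_0+i\tau)|\,d\tau\le2\pi L^{2\sigma_0+1}\|u_1\|\|u_2\| .
\]
Letting $\sigma_0$ decrease to $-\frac12$ gives $\|M\|_{H^1}\le2\pi\|u_1\|\|u_2\|$.

By the Riesz factorization and the Paley--Wiener theorem,
\[
M(s)=\int_0^1v_1(a)a^s\,da\int_0^1v_2(b)b^s\,db
\qquad\text{with}\qquad\|v_1\|\|v_2\|\le\|u_1\|\|u_2\| .
\]
Multiplying by $\lambda(s)=\iint\Delta^s$ and using \eqref{eq-moments}, we obtain \eqref{eq-round} for $\varphi(t)=t^s$, $s=0,1,2,\dots$
Each side of \eqref{eq-round} is the integral of $\varphi$ against a finite complex measure on $[0,1]$.
The two measures have the same moments, and hence they are equal.
\end{proof}

For a bounded Borel function $\varphi:[0,1]\to\R$, let $\Lambda(\varphi)$ be the norm of the integral operator on $L^2(0,1)$ with kernel $\iint\varphi(ab\Delta)\,d\mu_1\,d\mu_2$.
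For $\varphi(t)=t^p$ with $p\ge0$ the kernel is $\lambda(p)a^pb^p$, and thus $\Lambda(\varphi)=\lambda(p)/(2p+1)$.

\begin{theorem}\label{thm-exact}
Let $G$ be the graph of a regular polarity.
Then $g(G)=1$ and $h_1(G)=\frac12\sqrt{g(G)}$.
More generally, for every bounded Borel function $\varphi:[0,1]\to\R$ and every admissible $u$,
\begin{equation}\label{eq-main}
\Bigl|\iint\varphi(t)\,X_u\Bigr|\le\Lambda(\varphi)\,\|u_1\|\|u_2\| ,
\end{equation}
and if $\varphi\ge0$, then $h_1(G,\varphi(t))=h_1^{\mathcal C}(G,\varphi(t))=\frac12\Lambda(\varphi)$.
\end{theorem}

\begin{proof}
Setting $u_i$ to zero outside $\Omega_i\times(0,L]$ keeps $u$ admissible.
For the truncated pair, \eqref{eq-main} follows from Lemma~\ref{lem-round}, and dominated convergence as $L\to\infty$ gives it for $u$.
Since $\|u_1\|\|u_2\|\le\frac12$ in \eqref{eq-h1}, we get $h_1(G,\varphi(t))\le\frac12\Lambda(\varphi)$.

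If $\varphi\ge0$, the kernel defining $\Lambda(\varphi)$ is nonnegative, and so $\Lambda(\varphi)$ is the supremum of its bilinear form over nonnegative unit vectors $v_1,v_2$.
The functions $u_i=v_i/\sqrt2$ on $B_i$, extended by zero, are admissible.
Hence $h_1^{\mathcal C}(G,\varphi(t))\ge\frac12\Lambda(\varphi)$.
For $\varphi=1$ we obtain $h_1(G)=\frac12$, and \eqref{eq-chain} together with $g(G)\ge1$ gives $g(G)=1$.
\end{proof}

\subsection{Volumes, Moments and Operator Norms}\label{sec-functional}

Scalar functions $u_i$ in Theorem~\ref{thm-exact} already give three extremal properties of the unit balls.

\begin{corollary}\label{cor-functional}
Let $\Delta$ be a regular polarity, and let $f_i\ge0$ be integrable on $\Omega_i$ with $f_1(x)f_2(y)\Delta(x,y)\le1$ almost everywhere.
Put $A_i=\{(x,a)\in V_i:a\le f_i(x)\}$.
\begin{enumerate}
\item[(i)] $\int f_1\,d\mu_1\int f_2\,d\mu_2\le1$, with equality if $f_i=J_i(\gamma)$ for some $\gamma\in\GG$.
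\item[(ii)] For every $p\ge0$,
\[
\iint_{A_1\times A_2}t^p\le\sqrt{|A_1||A_2|}\iint_{B_1\times B_2}t^p\le\iint_{B_1\times B_2}t^p .
\]
\item[(iii)] For every bounded real Borel function $\varphi$, the norm of the operator with kernel $\varphi(t)$ from $L^2(A_2)$ to $L^2(A_1)$ is at most its norm from $L^2(B_2)$ to $L^2(B_1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The pair $(A_1,A_2)$ is biindependent and $|A_i|=\int f_i\,d\mu_i$, which gives the inequality in (i).
The Jacobians satisfy the hypothesis by (P2) and have integral $1$ by (P1).
Part (iii) follows from \eqref{eq-main}, because $\Lambda(\varphi)$ is the norm of the compression of the operator on the unit balls to the functions of $a$ and $b$ alone.
For (ii), take $u_i(x,a)=(a/f_i(x))^p$ on $A_i$, so that $\|u_i\|^2=|A_i|/(2p+1)$.
With $I=\iint(f_1f_2)^{1+p}\Delta^p\,d\mu_1\,d\mu_2$, inequality \eqref{eq-main} for $\varphi(t)=t^p$ reads
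\[
\frac{I}{(2p+1)^2}\le\frac{\lambda(p)}{2p+1}\cdot\frac{\sqrt{|A_1||A_2|}}{2p+1}.
\]
The integrals of $t^p$ over $A_1\times A_2$ and over $B_1\times B_2$ are $I/(p+1)^2$ and $\lambda(p)/(p+1)^2$, and (ii) follows.
\end{proof}

\section{Regular Polarities}\label{sec-regular}

It remains to find polarities to which Theorem~\ref{thm-exact} applies.
Conditions (P1)--(P3) are easy to check in each example below, and the work lies in locating the poles.

\subsection{Grassmannians over Local Fields}\label{sec-grass}

Let $\F$ be $\R$, $\C$, or a nonarchimedean local field with ring of integers $\cO$ and residue field $\F_q$.
We write $|c|$ for the factor by which multiplication by $c$ scales the Haar measure of $\F$, so that on $\C$ it is the square of the usual modulus.
In the three cases, let $\KK$ be $O(n)$, $U(n)$ or $GL_n(\cO)$, and let
\[
\zeta(z)=\pi^{-z/2}\Gamma(z/2),\qquad \zeta(z)=(2\pi)^{-z}\Gamma(z),\qquad \zeta(z)=(1-q^{-z})^{-1}.
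\]
For $\xi\in\bigwedge^k\F^n$, let $\|\xi\|$ be, respectively, the Euclidean norm of its coordinate vector, the square of that norm, or the largest absolute value of a coordinate.
This function is $\KK$-invariant, and $\|c\xi\|=|c|\|\xi\|$.

For $1\le k\le n-1$, let $\Omega_1=\Gr_k(\F^n)$, $\Omega_2=\Gr_{n-k}(\F^n)$ and $\GG=GL_n(\F)$.
If $\xi$ and $\eta$ are the exterior products of bases of $x\in\Omega_1$ and $y\in\Omega_2$, put
\[
[x,y]:=\frac{\|\xi\wedge\eta\|}{\|\xi\|\|\eta\|},\qquad\Delta(x,y):=[x,y]^n .
\]
The integral defining $T_s$ converges only for $\Re s>-1/n$.
The point of the next proof is that the poles beyond this line are canceled by those of $\lambda(s)$.

\begin{theorem}\label{thm-grass}
For every local field $\F$ and $1\le k\le n-1$, the function $\Delta=[x,y]^n$ is a regular polarity.
Hence Theorem~\ref{thm-exact} and Corollary~\ref{cor-functional} hold for it.
\end{theorem}

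\begin{proof}
The function $[x,y]$ is continuous, has maximum $1$ by Hadamard's inequality, and vanishes only on the null set where $x\cap y\ne0$.
A map $\gamma\in\GG$ scales volume in $x$ by $r=\|\gamma\xi\|/\|\xi\|$ and volume in $\F^n/x$ by $|\det\gamma|/r$.
As the tangent space at $x$ is $\operatorname{Hom}(x,\F^n/x)$, on either Grassmannian
\begin{equation}\label{eq-jacobian}
J_i(\gamma,x)=|\det\gamma|^{\dim x}\bigl(\|\xi\|/\|\gamma\xi\|\bigr)^n .
\end{equation}
This gives (P1) and (P2).
Multiplying the first $k$ coordinates by a scalar that tends to $0$ moves almost every $y$ to the span of the last $n-k$ coordinate vectors, which gives (P3).

Regularity is symmetric in the two sides, and so we may assume that the subspaces $y$ have dimension $l\le n/2$.
Let $\psi$ be $\KK$-finite on $\Omega_2$.
Then $\psi$ is smooth, which in the nonarchimedean case means locally constant.
The functions $T_s\psi$ lie in a fixed finite-dimensional space, and thus it suffices to continue $(T_s\psi)(x)/\lambda(s)$ for each $x$.
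After translating $\psi$, we may take for $x$ the span of the last $n-l$ coordinate vectors.

For an $n\times l$ matrix $Y$ of rank $l$, let $\langle Y\rangle$ be its column space, $\|Y\|$ the norm of the exterior product of its columns, and $Y'$ its top $l\times l$ block.
Then $[x,\langle Y\rangle]=|\det Y'|/\|Y\|$.
Put $z=ns$.
If $\chi$ is rapidly decreasing and $\chi(\kappa Y)=\chi(Y)$ for $\kappa\in\KK$, then averaging over $\KK$ gives
\begin{equation}\label{eq-zeta}
\int\psi(\langle Y\rangle)\,\chi(Y)\,|\det Y'|^z\,dY=(T_s\psi)(x)\int\chi(Y)\,\|Y\|^z\,dY .
\end{equation}

First let $\chi\ge0$ be smooth, with compact support in the set of matrices of rank $l$.
Integrating out the lower block turns the left side into $\int\Phi(Y')|\det Y'|^z\,dY'$ with $\Phi$ smooth and compactly supported, which is a zeta integral of Godement and Jacquet \cite{GJ}.
Write $Y'=\kappa S$ with $\kappa$ in the maximal compact subgroup of $GL_l(\F)$ and $S$ upper triangular.
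Then $dY'$ is a constant multiple of $\prod_i|S_{ii}|^{l-i}\,d\kappa\,dS$, and the integral takes the form
\[
\int_{\F^l}\Psi(c_1,\dots,c_l)\prod_{i=1}^l|c_i|^{z+l-i}\,dc
\]
with $\Psi$ smooth and compactly supported.
The distribution $|c|^{z-1}/\zeta(z)$ on $\F$ is entire in $z$ \cite{Tate}.
Hence the left side of \eqref{eq-zeta} is $\prod_{i=1}^l\zeta(z+i)$ times an entire function.
The integral on the right side is entire, and it is nonzero at any prescribed $z$ if $\chi\ne0$ is supported where $\|Y\|$ is close enough to $1$.
Therefore $(T_s\psi)(x)/\prod_{i=1}^l\zeta(z+i)$ is entire.

Next take $\psi=1$, and let $\chi$ be the density of a matrix with independent standard entries.
Here a standard entry has density proportional to $e^{-\pi c^2}$, $e^{-2\pi c\bar c}$ or $\mathbf 1_\cO(c)$.
The norm of a standard vector in $\F^m$ has the moments $\zeta(z+m)/\zeta(m)$.
Taking each column modulo the span of the previous ones shows that $\|Y\|$ is a product of independent such norms with $m=n,\dots,n-l+1$, and that $|\det Y'|$ is one with $m=l,\dots,1$.
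Thus \eqref{eq-zeta} gives
\begin{equation}\label{eq-lambda}
\lambda(s)=\prod_{i=1}^l\frac{\zeta(z+i)\,\zeta(n-l+i)}{\zeta(i)\,\zeta(z+n-l+i)}\qquad(z>-1).
\end{equation}
So $(T_s\psi)(x)/\lambda(s)$ is an entire function times $\prod_{i=1}^l\zeta(z+n-l+i)$.
This product is holomorphic for $\Re z>-(n-l+1)$, and in particular for $\Re z>-n/2$.
\end{proof}

Over $\R$, Corollary~\ref{cor-functional}(i) with $f_i=r_i^n$ is \eqref{eq-real}, and the Jacobians \eqref{eq-jacobian} are powers of the section volumes of ellipsoids.
Let $\omega_m$ be the volume of the unit ball of $\R^m$.

\begin{theorem}\label{thm-real}
Let $1\le k\le n-1$, and let $r_1\in L^n(\Gr_k(\R^n))$ and $r_2\in L^n(\Gr_{n-k}(\R^n))$ be nonnegative, with $r_1(x)r_2(y)[x,y]\le1$ almost everywhere.
Then
\[
\int r_1^{\,n}\,d\mu_1\int r_2^{\,n}\,d\mu_2\le1 .
\]
Equality holds if and only if there are $c>0$ and a centered ellipsoid $\mathcal E$ of volume $\omega_n$ such that, almost everywhere,
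\[
r_1(x)=c\,\frac{\vol_k(\mathcal E\cap x)}{\omega_k},\qquad r_2(y)=\frac1c\,\frac{\vol_{n-k}(\mathcal E\cap y)}{\omega_{n-k}} .
\]
\end{theorem}

\begin{proof}
If $|\det\gamma|=1$ and $\gamma\mathcal E$ is the unit ball, then $J_1(\gamma,x)^{1/n}=\vol_k(\mathcal E\cap x)/\omega_k$, and likewise for $J_2$.
The inequality and the sufficiency of the condition thus follow from Theorem~\ref{thm-grass} and Corollary~\ref{cor-functional}(i).
Its necessity is proved in Appendix~\ref{sec-equality}.
\end{proof}

For $\F=\R$, $k=1$ and $p=2/n$, part (ii) of Corollary~\ref{cor-functional} gives the second-moment inequality conjectured by Ball and proved by B\"or\"oczky, Patsalos and Saroglou \cite{BPS}.
Faifman \cite{Faifman} treated higher moments for unconditional bodies.
For $k=1$, part (iii) applies to the kernel $\cos(\tau\langle\xi,\eta\rangle)$ and gives a sharp uncertainty principle.
If an even function is supported in a symmetric convex body $D$, then the fraction of the energy of its Fourier transform that lies in $\tau D^\circ$ is at most the largest such fraction for the Euclidean ball.

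\subsection{Finite Grassmannians}\label{sec-finite}

Let $\F=\F_q((\varpi))$, so that $\cO=\F_q[[\varpi]]$ and $|\varpi|=1/q$.
For a subspace $x$ of $\F^n$, the reduction $\bar x$ of $x\cap\cO^n$ modulo $\varpi$ is a subspace of $\F_q^n$ of the same dimension.
It is uniformly distributed under $\mu_i$, because $\KK$ maps onto $GL_n(\F_q)$.
The number $[x,y]$ is the absolute value of the determinant of the matrix formed by $\cO$-bases of $x\cap\cO^n$ and $y\cap\cO^n$.
Modulo $\varpi$ this matrix has corank $\dim(\bar x\cap\bar y)$, and hence
\begin{equation}\label{eq-reduce}
\Delta(x,y)\le q^{-n\dim(\bar x\cap\bar y)} .
\end{equation}
We write $\qbin nk$ for the number of $k$-dimensional subspaces of $\F_q^n$.

\begin{theorem}\label{thm-finite}
Let $1\le k\le n-1$, and let $\alpha$ and $\beta$ be real functions on $\Gr_k(\F_q^n)$ and $\Gr_{n-k}(\F_q^n)$ with $\alpha(x)+\beta(y)\le\dim(x\cap y)$ for all $x$ and $y$.
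Then
\[
\sum_xq^{n\alpha(x)}\sum_yq^{n\beta(y)}\le\qbin nk^{2}.
\]
For every subspace $S$ of $\F_q^n$, equality holds with $\alpha(x)=\dim(x\cap S)$ and $\beta(y)=\dim(y\cap S)-\dim S$.
\end{theorem}

\begin{proof}
By \eqref{eq-reduce}, Corollary~\ref{cor-functional}(i) applies to $f_1(x)=q^{n\alpha(\bar x)}$ and $f_2(y)=q^{n\beta(\bar y)}$, and it gives the inequality.

The functions built from $S$ satisfy the hypothesis, since $x\cap S$ and $y\cap S$ both lie in $S$.
We may assume that $S$ is a coordinate subspace, of dimension $d$.
Let $\gamma$ multiply its $d$ coordinates by $\varpi$ and fix the others.
For $x\in\Gr_k(\F^n)$, choose an $\cO$-basis of $x\cap\cO^n$ whose first $j=\dim(\bar x\cap S)$ vectors reduce to a basis of $\bar x\cap S$.
Applying $\gamma$ and then dividing these $j$ vectors by $\varpi$ leaves $k$ vectors of $\cO^n$ that are independent modulo $\varpi$.
Thus $J_1(\gamma,x)=q^{nj-kd}$ by \eqref{eq-jacobian}.
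As $J_1(\gamma)$ has integral $1$, the mean of $q^{n\alpha}$ is $q^{kd}$.
In the same way the mean of $q^{n\beta}$ is $q^{(n-k)d-nd}=q^{-kd}$.
\end{proof}

Suppose that $n=2k$ and that any two members of $\mathcal A\subseteq\Gr_k(\F_q^n)$ meet nontrivially.
Then $\alpha=\beta=\mathbf 1_{\mathcal A}-\frac12$ satisfies the hypothesis.
If $\theta$ is the density of $\mathcal A$, the theorem gives $1+(q^n-1)\theta\le q^k$, that is, $|\mathcal A|\le\qbin{n-1}{k-1}$.
This is the Erd\H{o}s--Ko--Rado bound for vector spaces \cite{FW} in the case $n=2k$.

Reduction also transfers the exactness of the semidefinite bound to finite graphs.

\begin{corollary}\label{cor-finite}
Let $1\le k\le n-1$ and $1\le m\le L$ be integers.
Let $G$ have the sides $\Gr_k(\F_q^n)\times\{1,\dots,L\}$ and $\Gr_{n-k}(\F_q^n)\times\{1,\dots,L\}$, with $(x,i)$ joined to $(y,j)$ when $ij>m^2q^{n\dim(x\cap y)}$.
Then $h_1(G)=\frac12\sqrt{g(G)}=\frac m2\qbin nk$.
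\end{corollary}

\begin{proof}
Put $W=m\qbin nk$.
The vertices with $i,j\le m$ form a biindependent pair, and so $g(G)\ge W^2$.
To a vertex $(x,i)$ assign the set of all vertices $(x',a)$ of the polarity graph with $\overline{x'}=x$ and $(i-1)/m<a\le i/m$, and do the same on the other side.
These cells are disjoint and have measure $1/W$.
By \eqref{eq-reduce}, no edge joins the cells of two nonadjacent vertices of $G$.
A feasible solution of \eqref{eq-h1} on $G$ with value $h$ therefore lifts to an admissible step function with $\|u_1\|^2+\|u_2\|^2=1/W$ and $\iint X_u=h/W^2$.
By \eqref{eq-main}, $h\le W/2$, and \eqref{eq-chain} completes the proof.
\end{proof}

On these graphs the computable penalty $\frac12+h_1(G)$ of Emine and Ghaddar \cite[Section 3]{EG} equals their threshold $\frac12(1+\sqrt{g(G)})$.

\subsection{Full Flag Manifolds}\label{sec-flag}

Let $\GG$ be a noncompact connected semisimple Lie group with finite center, with Killing form $\mathcal B$, Cartan involution $\vartheta$ and Iwasawa decomposition $\GG=\KK\mathsf A\mathsf N$.
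Its \emph{full flag manifold} $\Omega_1=\Omega_2$ is the set of conjugates of the Lie algebra $\mathfrak n$ of $\mathsf N$, that is, the quotient of $\GG$ by a minimal parabolic subgroup.
Give the Lie algebra of $\GG$ the inner product $-\mathcal B(\cdot,\vartheta\,\cdot)$, and put
\[
\Delta(x,y):=\bigl|\det\bigl(\mathcal B(e_i,e_j')\bigr)_{i,j}\bigr|
\]
for orthonormal bases $(e_i)$ of $x$ and $(e_j')$ of $y$.
Here no cancellation of poles is needed, because the integrals converge in the whole half-plane.

\begin{theorem}\label{thm-flag}
For every noncompact connected semisimple Lie group with finite center, $\Delta$ is a regular polarity on the full flag manifold.
Hence Theorem~\ref{thm-exact} and Corollary~\ref{cor-functional} hold for it.
\end{theorem}

\begin{proof}
Write $\gamma\in\KK e^{H(\gamma)}\mathsf N$, let $\rho$ be half the sum of the positive restricted roots with multiplicities, and let $\overline{\mathsf N}=\vartheta\mathsf N$.
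The Jacobian of $\gamma$ at $x=\kappa\mathfrak n$ is $e^{-2\rho(H(\gamma\kappa))}$, and for a suitable Haar measure on $\overline{\mathsf N}$,
\begin{equation}\label{eq-cell}
\int\psi\,d\mu_i=\int_{\overline{\mathsf N}}\psi(\bar n\mathfrak n)\,e^{-2\rho(H(\bar n))}\,d\bar n
\end{equation}
\cite[Chapter I, Lemma 5.19 and Theorem 5.20]{Helgason}.
This gives (P1).
The adjoint action of $\gamma$ scales volume in $x$ by $e^{2\rho(H(\gamma\kappa))}$ and preserves $\mathcal B$, which gives (P2).
The powers of an element of the open positive chamber of $\mathsf A$ contract $\overline{\mathsf N}\mathfrak n$ to $\mathfrak n$, which gives (P3).

Hadamard's inequality shows that $\Delta\le1$, and $\Delta(\mathfrak n,\vartheta\mathfrak n)=1$.
The group $\overline{\mathsf N}$ preserves $\vartheta\mathfrak n$ and the volume in it, and so (P2) gives $\Delta(\bar n\mathfrak n,\vartheta\mathfrak n)=e^{-2\rho(H(\bar n))}$.
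By \eqref{eq-cell}, $\Delta$ is positive almost everywhere and
\[
\lambda(s)=\int_{\overline{\mathsf N}}e^{-(\nu+\rho)(H(\bar n))}\,d\bar n,\qquad\nu=(1+2s)\rho .
\]
Put $\nu_\alpha=\langle\nu,\alpha\rangle/\langle\alpha,\alpha\rangle$.
By the Gindikin--Karpelevich formula \cite[Chapter IV, Theorem 6.14]{Helgason}, if $\Re\nu_\alpha>0$ for all positive roots $\alpha$, this integral converges absolutely and equals a positive constant times
\[
\prod_\alpha\frac{2^{-\nu_\alpha}\Gamma(\nu_\alpha)}{\Gamma\bigl(\frac14m_\alpha+\frac12+\frac12\nu_\alpha\bigr)\,\Gamma\bigl(\frac14m_\alpha+\frac12m_{2\alpha}+\frac12\nu_\alpha\bigr)} .
\]
The product runs over the indivisible positive roots, and $m_\alpha$ is the multiplicity of $\alpha$.
The condition on $\nu$ holds when $\Re s>-\frac12$.
In that half-plane $\Delta^s$ is therefore integrable and $\lambda(s)\ne0$.
Since $\KK$-finite functions are bounded, the polarity is regular.
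\end{proof}

For $SL_n(\R)$ the points are complete flags $(x_k)$ and $(y_k)$, and $\Delta=\prod_k[x_k,y_{n-k}]^2$.
For $SU(m,1)$ they are unit vectors of $\C^m$, and $\Delta=|\frac12(1-\langle x,y\rangle)|^{2m}$ with the usual modulus.
For $SO_0(m,1)$, part (i) of Corollary~\ref{cor-functional} is also a limiting case of the reversed Hardy--Littlewood--Sobolev inequality of Dou and Zhu \cite{DZ}.

\subsection{Sharpness}\label{sec-sharp}

Regularity cannot be dropped from Theorem~\ref{thm-exact}, and on real quadrics it is equivalent to the optimality of the unit balls.
Let $d_1,d_2\ge2$ and $N=d_1+d_2-2$.
Let $\Omega_1=\Omega_2$ be the set of isotropic lines of a quadratic form of signature $(d_1,d_2)$, represented up to sign by the vectors $\xi=(\xi',\xi'')\in S^{d_1-1}\times S^{d_2-1}$.
With $\GG=O(d_1,d_2)$ and $\KK=O(d_1)\times O(d_2)$, put
\[
\Delta(\xi,\eta):=\bigl|\tfrac12\bigl(\langle\xi',\eta'\rangle-\langle\xi'',\eta''\rangle\bigr)\bigr|^{N}.
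\]
The invariant measure on the isotropic cone is homogeneous of degree $N$.
Hence $J_i(\gamma,\xi)=(\|\xi\|/\|\gamma\xi\|)^N$, which gives (P1) and (P2), and the powers of a hyperbolic rotation give (P3).

\begin{proposition}\label{prp-quadric}
Let $d_1,d_2\ge2$, and let $G$ be the graph of this polarity.
If $|d_1-d_2|\le2$, the polarity is regular, and so $g(G)=1$ and $h_1(G)=\frac12$.
If $|d_1-d_2|\ge3$, then $g(G)>1$.
\end{proposition}

\begin{proof}
The isotypic components are the tensor products of the spaces of spherical harmonics of degrees $j$ and $l$, with $j+l$ even.
The eigenvalues of $T_s$ on them are classical \cite{Molchanov}, and we recall a short computation.
Put $z=Ns$.
By the Funk--Hecke formula, the eigenvalue is $2^{-z}\,\mathbb E\,|c_1-c_2|^zC_j(c_1)C_l(c_2)$.
Here $c_1$ and $c_2$ are coordinates of independent uniform points of the two spheres, and $C_j$ and $C_l$ are the corresponding Gegenbauer polynomials, equal to $1$ at $1$.

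Let $\nu_i=\frac12d_i-1$, and write $\mathcal J_\nu$ for the Bessel function.
Then $\mathbb E\,e^{irc_1}C_j(c_1)=\Gamma(\nu_1+1)\,i^j(2/r)^{\nu_1}\mathcal J_{\nu_1+j}(r)$, and similarly for $c_2$.
For $-1<z<0$, the function $|c|^z$ is a multiple of $\int_0^\infty\cos(rc)r^{-z-1}\,dr$, whose partial integrals are $O(|c|^z)$.
With $w=z+\frac12N$, $\nu=\nu_1+j$ and $\nu'=\nu_2+l$, the eigenvalue is therefore, up to sign and a factor independent of $j$ and $l$,
\[
\int_0^\infty\frac{\mathcal J_{\nu}(r)\mathcal J_{\nu'}(r)}{r^{w}}\,dr=
\frac{2^{-w}\,\Gamma(w)\,\Gamma\bigl(\frac{\nu+\nu'+1-w}2\bigr)}{\Gamma\bigl(\frac{\nu+\nu'+1+w}2\bigr)\Gamma\bigl(\frac{\nu-\nu'+1+w}2\bigr)\Gamma\bigl(\frac{\nu'-\nu+1+w}2\bigr)}
\]
\cite[Section 13.41]{Watson}.
Dividing by the value for $j=l=0$, we find that for $j\ge l$ the eigenvalue of $T_s/\lambda(s)$ is
\[
\pm\prod_{0\le m<(j+l)/2}\frac{\frac12N+2m-w}{\frac12N+2m+w}\ \prod_{0\le m<(j-l)/2}\frac{1+\frac12(d_1-d_2)+2m-w}{1+\frac12(d_1-d_2)+2m+w} .
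\]
For $j<l$ the two spheres exchange roles.
If $|d_1-d_2|\le2$, there is no pole with $\Re w>0$, that is, with $\Re s>-\frac12$.

Now let $d_1\ge d_2+3$, the other case being symmetric.
Take a spherical harmonic $\psi$ of degree $2$ on $S^{d_2-1}$ with mean square $1$, so that $|\nabla\psi|^2$ has mean $2d_2$.
If $\theta\in[0,\frac\pi2]$ is the angle between the lines through $\xi''$ and $\eta''$, then $\Delta\le\cos^{2N}(\theta/2)\le e^{-N\theta^2/4}$.
As $\psi$ is even, $\psi(\xi'')\le\psi(\eta'')+\theta|\nabla\psi(\eta'')|+C\theta^2$ for a constant $C$.
Maximizing over $\theta$ shows that, for small $\varepsilon>0$, the functions
\[
f_1(\xi)=e^{\varepsilon\psi(\xi'')},\qquad
f_2(\eta)=\exp\Bigl(-\varepsilon\psi(\eta'')-\frac{\varepsilon^2|\nabla\psi(\eta'')|^2}{N-4C\varepsilon}\Bigr)
\]
satisfy $f_1f_2\Delta\le1$.
Hence
\[
g(G)\ge\int f_1\,d\mu_1\int f_2\,d\mu_2=1+\varepsilon^2\Bigl(1-\frac{2d_2}{N}\Bigr)+O(\varepsilon^3),
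\]
which exceeds $1$ for small $\varepsilon$ because $N>2d_2$.
\end{proof}

\section{Conclusions}\label{sec-conclusion}

On the graph of a regular polarity, the semidefinite and completely positive programs for the maximum-edge biclique problem have the same value, and a factorization in a Hardy space takes solutions of the first to solutions of rank one.
For Grassmannians this one fact gives a Blaschke--Santal\'o inequality over the reals and an intersection inequality over finite fields.

We leave three questions open.
We do not know which partial flag manifolds are regular.
For the quadrics of Proposition~\ref{prp-quadric} the condition says that the orthogonal group is quasi-split, and one may ask whether that condition suffices for every group.
We have determined all maximum pairs only for real Grassmannians.
Finally, on the quadrics with $|d_1-d_2|\ge3$ we know neither the value of $g$ nor whether the semidefinite bound is exact.

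\appendix

\section{Equality on Real Grassmannians}\label{sec-equality}

This appendix completes the proof of Theorem~\ref{thm-real}.
Put $f_i=r_i^n$, assume equality, and rescale so that $\int f_1\,d\mu_1=\int f_2\,d\mu_2=1$.
We must show that $f_i=J_i(\gamma)$ for one $\gamma\in GL_n(\R)$.
The first step shows that the pair satisfies the identity \eqref{eq-intertwine} of the Jacobians.
Two values of $s$ in that identity then determine $f_1$.

\begin{lemma}\label{lem-extremal}
The functions $\log f_i$ are essentially bounded, and for all real $s>-1/n$,
\begin{equation}\label{eq-extremal}
T_s\bigl(f_2^{1+s}\bigr)=\lambda(s)\,f_1^{-s}\qquad\text{almost everywhere}.
\end{equation}
The same holds with the two sides exchanged.
\end{lemma}

\begin{proof}
We have $f_1(x)\int f_2(y)\Delta(x,y)\,d\mu_2(y)\le1$ for almost every $x$, and the integral is a continuous positive function of $x$.
Thus $f_1$ is essentially bounded, and so is $f_2$.
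Replacing $f_1$ by $\max(f_1,1/\|f_2\|_\infty)$ preserves the constraint, and by Corollary~\ref{cor-functional}(i) it cannot increase the integral.
Hence $f_1\ge1/\|f_2\|_\infty$ almost everywhere, and likewise for $f_2$.

Consider $m(s)=\int f_1^{1+s}R_s(f_2^{1+s})\,d\mu_1$ for $\Re s\ge-\frac12$.
By Lemma~\ref{lem-contraction} it grows at most exponentially, and $|m|\le1$ on the boundary line, where both $f_i^{1+s}$ are unit vectors.
For $s\ge0$ the constraint gives $0\le m(s)\le1/\lambda(s)$.
Lemma~\ref{lem-pl} yields $|m|\le1$, and since $m(0)=1$, the function $m$ is constant.

On the boundary line, equality in the Cauchy--Schwarz inequality now shows that $R_s(f_2^{1+s})$ is the complex conjugate of $f_1^{1+s}$, which is $f_1^{-s}$.
Both $R_s(f_2^{1+s})$ and $f_1^{-s}$ are holomorphic in the half-plane and continuous up to the line, and so they agree throughout.
By \eqref{eq-lambda} the integral defining $T_s$ converges for $\Re s>-1/n$, and there $T_s=\lambda(s)R_s$ by analytic continuation.
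\end{proof}

Taking $s=2/n$ in \eqref{eq-extremal} and changing $f_1$ on a null set, we get
\begin{equation}\label{eq-quadratic}
f_1(x)^{-2/n}=Q(\xi)/\|\xi\|^2 ,
\end{equation}
where $Q$ is a quadratic form on $\bigwedge^k\R^n$ that is positive on nonzero decomposable vectors.
In particular $f_1$ is smooth, and by symmetry so is $f_2$.
Both sides of \eqref{eq-extremal} are then continuous, and the identity holds everywhere.
The second value that we use is the endpoint $s=-1/n$.
For an $n\times k$ matrix $X$ of rank $k$, let $\wedge X$ be the exterior product of its columns.

\begin{lemma}\label{lem-radon}
If $2\le k\le n-2$, there is a smooth function $w$ on $\R^n\setminus\{0\}$, homogeneous of degree $-k$, such that
\begin{equation}\label{eq-radon}
Q(\wedge X)^{-1/2}=\int_{S^{k-1}}w(X\theta)\,d\theta ,
\end{equation}
where $d\theta$ is the uniform probability measure.
\end{lemma}

\begin{proof}
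Replacing $X$ by $XS$ with $S\in GL_k(\R)$ divides both sides by $|\det S|$, and so we may assume that the columns of $X$ are an orthonormal basis of $x$.
Let $Y$ be an $n\times k$ matrix with independent $N(0,1)$ entries, and let $y=\langle Y\rangle^\perp$.
Then $[x,y]=|\det X^TY|/\|Y\|$.
As in \eqref{eq-zeta}, $(T_s\psi)(x)/\lambda(s)$ is the mean of $\psi(y)$ after the law of $Y$ is weighted by $|\det X^TY|^z$, where $z=ns$.

Under the weighted law, $X^TY$ is invariant under $O(k)\times O(k)$ and is independent of the component of $Y$ orthogonal to $x$, which stays Gaussian.
Its singular values $\sigma_1>\dots>\sigma_k>0$ have density proportional to
\[
\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^ze^{-\sigma_i^2/2}
\]
\cite[Section 3.2]{Muirhead}.
As $z$ decreases to $-1$, the measure $(z+1)\sigma_k^z\,d\sigma_k$ tends on bounded intervals to the point mass at $0$.
By dominated convergence, the law of the singular values tends to the one with $\sigma_k=0$ and with density proportional to $\prod_{i<j<k}(\sigma_i^2-\sigma_j^2)\prod_{i<k}\sigma_ie^{-\sigma_i^2/2}$ for the others.
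This is the density of the singular values of a Gaussian $(k-1)\times k$ matrix.

The limiting law of $Y$ is therefore obtained by choosing a uniform unit vector $e\in x$ and then $k$ independent Gaussian columns in $e^\perp$.
Such a matrix has rank $k$ almost surely, and $y$ is uniform among the $(n-k)$-dimensional subspaces containing $e$.
Let $w(e)$ be the mean of $f_2^{1-1/n}$ over these subspaces, which is a smooth function of $e$, and extend it with degree $-k$.
Since $f_2^{1+s}\to f_2^{1-1/n}$ uniformly, the limit of \eqref{eq-extremal} says that $f_1(x)^{1/n}$ is the mean of $w$ over the unit sphere of $x$.
With \eqref{eq-quadratic}, this is \eqref{eq-radon}.
\end{proof}

\begin{proof}[Proof of the equality case in Theorem~\ref{thm-real}]
It suffices to show that $Q(\xi)$ is a constant multiple of $\|\gamma\xi\|^2$ on decomposable vectors, for some $\gamma$ that we may scale to have $|\det\gamma|=1$.
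Then $f_1=J_1(\gamma)$, as both functions have integral $1$.
By (P2) the constraint becomes $f_2(y)\Delta(\gamma x,\gamma y)\le J_2(\gamma,y)$, and maximizing over $x$ gives $f_2\le J_2(\gamma)$, where equality holds because the integrals agree.
For $k=1$ the claim is clear, since $Q$ is positive definite on $\R^n$, and for $k=n-1$ we exchange the sides.
So let $2\le k\le n-2$.

Rotate so that $f_1$ attains its maximum at the span of the first $k$ coordinate vectors.
For an $(n-k)\times k$ matrix $Z$, let $X=\binom IZ$ and $F(Z)=Q(\wedge X)^{-1/2}$, and rescale $Q$ and $w$ so that $F(0)=1$.
The function $F$ is real analytic.
It is critical at $0$, because $f_1$ and $\|\wedge X\|$ are.

For $a\in\R^k$ and $b\in\R^{n-k}$, let $\partial_{a,b}$ be the derivative in the direction $ba^T$.
Differentiating \eqref{eq-radon} gives
\begin{equation}\label{eq-john}
\partial_{a_1,b_1}\cdots\partial_{a_d,b_d}F(0)=\int_{S^{k-1}}\prod_{j=1}^d\langle a_j,\theta\rangle\;(\partial_{b_1}\cdots\partial_{b_d}w)(\theta,0)\,d\theta .
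\end{equation}
This expression is multilinear, and it is symmetric in the $a_j$ and, separately, in the $b_j$, which is a form of the equations of John \cite{John}.
By polarization, the Taylor series of $F$ at $0$, and hence $F$ itself, is determined by the values of $F$ on matrices of rank one.

The vector $\wedge X$ is an affine function along every line with a direction of rank one, and so $F^{-2}$ has degree at most $2$ along every such line.
In particular $F(ba^T)^{-2}=1+p(a,b)$, where $p$ is a quadratic form in $a$ and in $b$.
For $a,b\ne0$ the number $p(a,b)$ is the value of $Q$ at a nonzero decomposable vector, and thus it is positive.
For a second direction $b'a'^T$ there are constants $c_1$ and $c_2$ with
\[
F(\tau\,ba^T+\varepsilon\,b'a'^T)^{-2}=1+p\,\tau^2+\varepsilon(c_1\tau+c_2\tau^2)+O(\varepsilon^2).
\]
Write $\partial=\partial_{a,b}$ and $\partial'=\partial_{a',b'}$.
Expanding the power $-\frac12$ of the right side, we find that at $Z=0$
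\begin{equation}\label{eq-taylor}
\partial^2F=-p,\qquad\partial^4F=9p^2,\qquad\partial^3\partial'F=\tfrac92c_1p=-9p\,\partial\partial'F .
\end{equation}

Let $D$ be the mixed derivative with respect to $a$ in the direction $a'$ and with respect to $b$ in the direction $b'$.
The symmetry of \eqref{eq-john} gives $D(\partial^dF)=d^2\,\partial^{d-1}\partial'F$ at $Z=0$.
With $d=2$ and $d=4$, the last equation of \eqref{eq-taylor} becomes $D(p^2)=4p\,Dp$, which is equivalent to $D\log p=0$.
The sets $\R^k\setminus\{0\}$ and $\R^{n-k}\setminus\{0\}$ are connected, and hence $p$ is the product of a function of $a$ and a function of $b$.
Both factors are positive definite quadratic forms, so that $p(a,b)=\|S_1^Ta\|^2\|S_2b\|^2$ with $S_1$ and $S_2$ invertible.

Let $\gamma=\operatorname{diag}(S_1^{-1},S_2)$ and
\[
F_0(Z)=\det\bigl(I+(S_2ZS_1)^T(S_2ZS_1)\bigr)^{-1/2}=\frac{1}{|\det S_1|\,\|\wedge(\gamma X)\|} .
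\]
This function also has a representation \eqref{eq-radon}, with $w(e)$ a multiple of $\|\gamma e\|^{-k}$, and it agrees with $F$ on matrices of rank one.
Hence $F=F_0$.
The multiples of the vectors $\wedge X$ are dense among the decomposable vectors, and thus $Q(\xi)$ is a constant multiple of $\|\gamma\xi\|^2$ on all of them.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} Alesker, S., Bernstein, J.: Range characterization of the cosine transform on higher Grassmannians. Adv. Math. \textbf{184}, 367--379 (2004)

\bibitem{BK} Bianchi, G., Kelly, M.: A Fourier analytic proof of the Blaschke--Santal\'o inequality. Proc. Amer. Math. Soc. \textbf{143}, 4901--4912 (2015)

\bibitem{Boas} Boas, R.P.: Entire Functions. Academic Press (1954)

\bibitem{BPS} B\"or\"oczky, K.J., Patsalos, K., Saroglou, C.: On Ball's conjectured Santal\'o-type inequality. arXiv:2602.20325 (2026)

\bibitem{CS} Coulhon, T., Sikora, A.: Gaussian heat kernel upper bounds via the Phragm\'en--Lindel\"of theorem. Proc. London Math. Soc. \textbf{96}, 507--544 (2008)

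\bibitem{DZ} Dou, J., Zhu, M.: Reversed Hardy--Littlewood--Sobolev inequality. Int. Math. Res. Not. \textbf{2015}, 9696--9726 (2015)

\bibitem{Duren} Duren, P.L.: Theory of $H^p$ Spaces. Academic Press (1970)

\bibitem{EG} Emine, Y., Ghaddar, B.: Exact penalties for maximum-edge bicliques in bipartite graphs. arXiv:2611.07239 (2026)

\bibitem{Faifman} Faifman, D.: A Funk perspective on billiards, projective geometry and Mahler volume. J. Differential Geom. \textbf{127}, 161--212 (2024)

\bibitem{FW} Frankl, P., Wilson, R.M.: The Erd\H{o}s--Ko--Rado theorem for vector spaces. J. Combin. Theory Ser. A \textbf{43}, 228--236 (1986)

\bibitem{GJ} Godement, R., Jacquet, H.: Zeta Functions of Simple Algebras. Lecture Notes in Mathematics, vol.~260. Springer (1972)

\bibitem{Grinberg} Grinberg, E.L.: Isoperimetric inequalities and identities for $k$-dimensional cross-sections of convex bodies. Math. Ann. \textbf{291}, 75--86 (1991)

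\bibitem{Helgason} Helgason, S.: Groups and Geometric Analysis. Academic Press (1984)

\bibitem{John} John, F.: The ultrahyperbolic differential equation with four independent variables. Duke Math. J. \textbf{4}, 300--322 (1938)

\bibitem{KS} Knapp, A.W., Stein, E.M.: Intertwining operators for semisimple groups. Ann. of Math. \textbf{93}, 489--578 (1971)

\bibitem{KLR} Kolesnikov, A.V., Livshyts, G.V., Rotem, L.: Blaschke--Santal\'o inequalities with respect to costs. arXiv:2610.19085 (2026)

\bibitem{LMR} Langharst, D., Malliaris, A., Roysdon, M.: On cost-induced Santal\'o-type inequalities in Polish measure spaces. arXiv:2609.01460 (2026)

\bibitem{LPV} Laurent, M., Polak, S., Vargas, L.F.: Semidefinite approximations for bicliques and biindependent pairs. Math. Oper. Res. \textbf{50} (2025), arXiv:2302.08886

\bibitem{MP} Meyer, M., Pajor, A.: On the Blaschke--Santal\'o inequality. Arch. Math. \textbf{55}, 82--93 (1990)

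\bibitem{MY} Milman, E., Yehudayoff, A.: Sharp isoperimetric inequalities for affine quermassintegrals. J. Amer. Math. Soc. \textbf{36}, 1061--1101 (2023)

\bibitem{Molchanov} Molchanov, V.F.: Representations of pseudo-orthogonal groups associated with a cone. Math. USSR-Sb. \textbf{10}, 333--347 (1970)

\bibitem{Muirhead} Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley (1982)

\bibitem{Nehari} Nehari, Z.: On bounded bilinear forms. Ann. of Math. \textbf{65}, 153--162 (1957)

\bibitem{OP} \'Olafsson, G., Pasquale, A.: The $\mathrm{Cos}^\lambda$ and $\mathrm{Sin}^\lambda$ transforms as intertwining operators between generalized principal series representations of $SL(n+1,\mathbb K)$. Adv. Math. \textbf{229}, 267--293 (2012)

\bibitem{Peeters} Peeters, R.: The maximum edge biclique problem is NP-complete. Discrete Appl. Math. \textbf{131}, 651--654 (2003)

\bibitem{Santalo} Santal\'o, L.A.: Un invariante af\'in para los cuerpos convexos del espacio de $n$ dimensiones. Portugal. Math. \textbf{8}, 155--161 (1949)

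\bibitem{ST} Suda, S., Tanaka, H.: A cross-intersection theorem for vector spaces based on semidefinite programming. Bull. London Math. Soc. \textbf{46}, 342--348 (2014)

\bibitem{Tate} Tate, J.: Fourier analysis in number fields and Hecke's zeta-functions. In: Cassels, J.W.S., Fr\"ohlich, A. (eds.) Algebraic Number Theory, pp.~305--347. Academic Press (1967)

\bibitem{Titchmarsh} Titchmarsh, E.C.: The Theory of Functions, 2nd edn. Oxford University Press (1939)

\bibitem{Watson} Watson, G.N.: A Treatise on the Theory of Bessel Functions, 2nd edn. Cambridge University Press (1944)

\end{thebibliography}

\end{document}
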